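# Inference from correlated patterns with arbitrary outputs: the worst-case accuracy of the TAP free energy for log-concave models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima's Thouless–Anderson–Palmer (TAP) free energy for single-layer networks has an Onsager term that depends on the pattern matrix $X$ only through its spectrum. We study its accuracy when the outputs may depend on $X$ in an arbitrary way. We assume that the number of patterns is proportional to the number $N$ of weights, that $X$ has bounded norm, that the prior is strongly log-concave and the channel log-concave, and that their logarithms have bounded second derivatives. For Haar singular bases, with high probability, the error in the log partition function is $O(\sqrt N)$ for all outputs at once. No choice of bases improves the exponent. For a Gaussian prior and one fixed additive noise, every $X$ for which the eigenvalues of $XX^{\rm T}$ have variance bounded below admits outputs with error at least $c\sqrt N/(\ln N)^4$. For Haar bases the logarithm can be removed. Explicit Hadamard patterns and binary labels give an error proportional to $N$ for a probit perceptron with a large fixed threshold.

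## 1. Introduction

A single-layer network with weights $w\in\mathbb R^N$ responds to the rows of a $p\times N$ pattern matrix $X$ with outputs $y_\mu$, modelled by a channel $P(y_\mu|\Delta_\mu)$ with $\Delta=Xw$. Perceptrons and linear vector channels both have this form. Bayesian estimation and model comparison rest on the partition function

$$
Z=\int dw\,\prod_{i=1}^N P(w_i)\prod_{\mu=1}^p P(y_\mu|\Delta_\mu). \tag{1}
$$

Kabashima [1] proposed two ways of evaluating (1) when the singular bases of $X$ are independent Haar matrices. The first is a replica formula for an average over data. The second is a TAP free energy [2] for one given data set, related to the schemes of Parisi and Potters [3] and of Opper and Winther [4]. It makes no reference to how the outputs were produced. This is attractive for data analysis [5], where the true mechanism is unknown.

Rigorous work has mostly prescribed that mechanism. Log-concave models with independent Gaussian or binary patterns are treated in [6, 7]. For invariant ensembles there are results on convex estimators [8], on high-temperature regimes [9, 10] and on the spherical perceptron [11]. The TAP free energy of linear regression with a spherical prior is justified in [12], and its accuracy is studied in [13]. For spin glasses, Subag [14] and Chen, Panchenko and Subag [15] control the TAP correction to $o(N)$ uniformly in the magnetization, and [16] treats two-body models with a general matrix. Universality theorems [17, 18] show that message passing often behaves on Hadamard-type matrices as it does on Haar matrices. To our knowledge, the error of Kabashima's formula over *all* outputs has not been determined.

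This article determines the order of that error for Haar bases, and shows that other bases can gain at most a logarithmic factor. Under the norm and log-concavity assumptions of section 2, we prove the following.

* The TAP equations have exactly one solution. For Haar bases, with high probability, the error in $\ln Z$ is at most $C\sqrt N$ simultaneously for all outputs, priors and channels (Theorem 1).
* For every pattern matrix with a non-degenerate spectrum, the worst-case error is at least $c\sqrt N/(\ln N)^4$. For Haar bases it is at least $c\sqrt N$ with high probability. Theorem 2 varies the prior and the channel, while Theorem 3 varies only the outputs.
* For an explicit set of nearly orthogonal $\pm1$ patterns, the worst-case error is proportional to $N$ (Theorem 4).

Section 2 defines the model and the TAP equations. Section 3 proves the general upper and lower bounds. Section 4 treats three examples, and section 5 summarizes the results and their limits.

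## 2. Model definition

Fix $K\ge2$. The symbols $c$ and $C$ denote positive constants that depend only on $K$. Throughout we assume

$$
N,p\ge3,\qquad 1/K\le p/N\le K,\qquad 0<\|X\|\le K. \tag{2}
$$

Write $X=U^{\rm T}DV$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $X^{\rm T}X$. We speak of *Haar bases* when $D$ is fixed and $U,V$ are independent Haar orthogonal matrices. An overline denotes the average over $U$ and $V$.

Put $A_i=-\ln P(\cdot)$ and $B_\mu=-\ln P(y_\mu|\cdot)$. Each of the $N+p$ *sites* may have its own potential. We call the model *admissible* if the potentials are twice continuously differentiable and

$$
1/K\le A_i''\le K,\qquad 0\le B_\mu''\le K. \tag{3}
$$

With $A(w)=\sum_iA_i(w_i)$ and $B(\Delta)=\sum_\mu B_\mu(\Delta_\mu)$, we have $Z=\int e^{-\mathcal H}dw$, where $\mathcal H(w)=A(w)+B(Xw)$. The posterior mean is denoted by $\hat w$.

The unknowns of the TAP equations are fields $h_w\in\mathbb R^N$, $h_u\in\mathbb R^p$ and scalars $r_w,\gamma_u\ge0$, $r_u,\gamma_w>0$. They define the one-site laws

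$$
\nu_i\propto e^{-A_i(w)-r_ww^2/2+h_{wi}w},\qquad
\nu_\mu\propto e^{-B_\mu(\Delta)-r_u(\Delta-h_{u\mu})^2/2}.
$$

Let $m_{wi}=E_{\nu_i}w$ and $m_{u\mu}=r_u(E_{\nu_\mu}\Delta-h_{u\mu})$. Let $\sigma_w$ and $\sigma_u$ be the average variances of the $\nu_i$ and of the $\nu_\mu$. The equations are

$$
h_w=X^{\rm T}m_u+r_wm_w,\qquad h_u=Xm_w-m_u/r_u, \tag{4}
$$

$$
\sigma_w=\frac1{r_w+\gamma_w}=\frac1N\sum_k\frac1{\gamma_w+\gamma_u\lambda_k},\qquad
\sigma_u=\frac1{r_u+\gamma_u}=\frac1p\sum_k\frac{\lambda_k}{\gamma_w+\gamma_u\lambda_k}. \tag{5}
$$

For a family $v=(a_1,\dots,a_N,b_1,\dots,b_p)$ of potentials, define

$$
\psi(a,r)=\min_h\ln\int e^{hx-a(x)-rx^2/2}dx,\qquad
Z_0(\gamma)=\prod_k\Big(\frac{2\pi}{\gamma_w+\gamma_u\lambda_k}\Big)^{1/2},
$$

$$
\mathcal T_v(r,\gamma)=\sum_i\psi(a_i,r_w)+\sum_\mu\psi(b_\mu,r_u)+\ln Z_0(\gamma)
+\frac N2\ln\frac{r_w+\gamma_w}{2\pi}+\frac p2\ln\frac{r_u+\gamma_u}{2\pi}. \tag{6}
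$$

The estimate $\ln Z_{\rm TAP}$ is the value of (6) at a solution, with $a_i=A_i(m_{wi}+\cdot)$ and $b_\mu=B_\mu((Xm_w)_\mu+\cdot)$.

These are the TAP equations of [1], and $-\ln Z_{\rm TAP}$ is the stationary value of the TAP free energy given there, written in the form of [4]. The correspondence is

$$
\hat\chi_w=r_w,\quad \hat\chi_u=1/r_u,\quad \chi_w=\sigma_w,\quad \chi_u=r_u\gamma_u\sigma_u,\quad \Lambda_x=\gamma_w,\quad\Lambda_y=1/\gamma_u,
$$

where $\Lambda_x,\Lambda_y$ are the saddle-point variables of the function $F$ of [1].

## 3. Analysis

We use two standard facts [19]. Marginals of log-concave functions are log-concave (Prékopa's theorem). A density proportional to $e^{-W}$ with $\nabla^2W\ge rI$ satisfies the Poincaré inequality ${\rm Var}\,f\le r^{-1}E|\nabla f|^2$. Gaussian tails justify all differentiations under the integral sign below.

### 3.1. The Gibbs free energy and its Onsager term

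Let $\mathcal V$ be the set of admissible families $v=(a,b)$ with $v_j(0)=v_j'(0)=0$ at every site $j$. For $v\in\mathcal V$ put

$$
\Omega(v;X)=\min_{h\in\mathbb R^N}\ln\int e^{h\cdot w-a(w)-b(Xw)}dw. \tag{7}
$$

At the minimizing $h$, the integrand defines a law $P_X$ with mean zero.

For $m\in\mathbb R^N$ and $\omega\in\mathbb R^p$, let $v^{m,\omega}\in\mathcal V$ consist of $A_i(m_i+\cdot)$ and $B_\mu(\omega_\mu+\cdot)$ with their constant and linear Taylor terms removed. Linear terms can be absorbed in $h$, so

$$
\begin{aligned}
\phi_X(m,\omega)&:=\min_h\ln\int e^{h\cdot x-A(m+x)-B(\omega+Xx)}dx\\
&=-A(m)-B(\omega)+\Omega(v^{m,\omega};X).
\end{aligned} \tag{8}
$$

The function $\phi_X(m,\omega)+|m|^2/(2K)$ is jointly concave. To see this, replace $h$ by $h+m/K$ and move $|m|^2/(2K)$ into the exponent. The exponent is then jointly concave in $(x,m,\omega)$. Prékopa's theorem applies, and a minimum of concave functions is concave.

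By Legendre duality,

$$
\ln Z=\max_m\Gamma(m),\qquad \Gamma(m)=\phi_X(m,Xm)=-\mathcal H(m)+\Omega(v^{m,Xm};X), \tag{9}
$$

and the maximum is attained at $\hat w$. Thus $-\Gamma$ is the exact Gibbs free energy, and $\Omega$ contains its Onsager term.

The TAP scheme has the same structure. For $v\in\mathcal V$, let $\sigma_w(r)$ and $\sigma_u(r)$ be the average variances of the centred laws that define $\psi(a_i,r)$ and $\psi(b_\mu,r)$. Then (5) is a closed system for four scalars.

**Lemma 1.** *Each $\psi(v_j,r)$ is concave in $\ln r$. System (5) has a unique solution. It is a stationary point of $\mathcal T_v$ and satisfies $1/K\le\gamma_w\le K$, $0\le\gamma_u\le K$ and $r_u\ge K^{-3}$. Let $\Omega_{\rm TAP}(v)$ be the value of $\mathcal T_v$ there. Then*

$$
\Gamma_{\rm TAP}(m)=-\mathcal H(m)+\Omega_{\rm TAP}(v^{m,Xm}) \tag{10}
$$

*is continuously differentiable. Its critical points correspond one to one to the solutions of (4) and (5), with $m=m_w$ and $\Gamma_{\rm TAP}(m)=\ln Z_{\rm TAP}$.*

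*Proof.* Consider one site, with centred law proportional to $e^{-W}$ and variance $s(r)$. Put $r_*=r+1/K$ for a weight and $r_*=r$ for a pattern. The Cramér–Rao and Poincaré inequalities give

$$
1/(r+K)\le s\le 1/r_*. \tag{11}
$$

Differentiating at fixed mean gives $\partial_r\psi=-s/2$ and

$$
s'=-\tfrac12\big[{\rm Var}(x^2)-{\rm Cov}(x^2,x)^2/s\big]<0.
$$

We also have ${\rm Var}(x^2)\le2s/r_*$. This is a case of an inequality of Cordero-Erausquin, Fradelizi and Maurey [20], whose proof we recall. Put $f=x^2-s$ and $u=e^{W}\int_x^\infty fe^{-W}$, so that $W'u-u'=f$. Integration by parts and the Poincaré inequality give

$$
Ef^2=2E[xu]\le2\sqrt{s\,{\rm Var}\,u},\qquad Ef^2=E[u'^2+W''u^2]\ge2r_*{\rm Var}\,u,
$$

and the claim follows. Consequently $(rs)'\ge s(1-r/r_*)\ge0$, with strict inequality for a weight. This proves concavity in $\ln r$.

For existence, take $\gamma\in[1/K,K]\times[0,K]$. The spectral equalities in (5) define $r_w\ge0$ and

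$$
r_u=\frac{\gamma_w\,{\rm tr}(\gamma_w+\gamma_uXX^{\rm T})^{-1}}{{\rm tr}[XX^{\rm T}(\gamma_w+\gamma_uXX^{\rm T})^{-1}]}\ge K^{-3}.
$$

By (11), the pair $(1/\sigma_w(r_w)-r_w,\ 1/\sigma_u(r_u)-r_u)$ lies in the same rectangle. Brouwer's theorem gives a solution. Since $\partial_r\psi=-s/2$, equations (5) say that $\mathcal T_v$ is stationary.

For uniqueness, put $t=\gamma_u/\gamma_w$. Every solution satisfies

$$
p(1-r_u\sigma_u)=Nr_w\sigma_w=\sum_k\frac{t\lambda_k}{1+t\lambda_k},\qquad
\frac{p\sigma_u}{N\sigma_w}=\frac{\sum_k\lambda_k/(1+t\lambda_k)}{\sum_k1/(1+t\lambda_k)}.
$$

The first two equalities determine $r_w$ and $t$ as smooth non-increasing functions of $r_u$. In the last equality, the left side then has a strictly negative derivative in $r_u$. The right side is non-increasing in $t$, hence non-decreasing in $r_u$. The solution is therefore unique.

For $v=v^{m,Xm}$, the implicit function theorem also shows that the solution is continuously differentiable in $m$. Stationarity then gives $\nabla\Gamma_{\rm TAP}=-EA'-X^{\rm T}EB'$, where the expectations use the one-site laws with means $m_i$ and $(Xm)_\mu$. The second equation of (4) says that $\nu_\mu$ has mean $(Xm_w)_\mu$. Integration by parts gives $EA'=h_w-r_wm_w$ and $EB'=-m_u$. So the first equation of (4) says that the gradient vanishes. ∎

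It remains to compare $\Omega$ with $\Omega_{\rm TAP}$ uniformly on $\mathcal V$.

### 3.2. Uniform concentration

Fixing the magnetization removes most of the fluctuation of a free energy. This idea underlies [14, 15]. Here it can be made quantitative by chaining. Define

$$
\varrho_j(v,\tilde v)=\sup_x\frac{|v_j'(x)-\tilde v_j'(x)|}{1+x^2},\qquad \varrho=\max_j\varrho_j .
$$

Lipschitz constants in $X$ refer to the Frobenius norm on the set $\|X\|\le K$. Brackets denote averages under $P_X$.

**Lemma 2.** *For $v,\tilde v\in\mathcal V$,*

$$
|\Omega(v;X)-\Omega(\tilde v;X)|\le C\sum_j\varrho_j(v,\tilde v). \tag{12}
$$

*The difference $\Omega(v;X)-\Omega(\tilde v;X)$ is $C\sqrt N\varrho(v,\tilde v)$-Lipschitz in $X$. The averages $\langle|w|\rangle$ and $\langle|Xw|\rangle$ are $C$-Lipschitz in $X$.*

*Proof.* Write $x=(w,Xw)$. The law $P_X$ is centred and has Poincaré constant at most $K$. Hence $\langle x_j^4\rangle\le C$, and the covariance matrices of $w$ and of $b'=(b_\mu'(\Delta_\mu))_\mu$ have norm at most $C$. For a $p\times N$ matrix $Y$, let $T=(b'-\langle b'\rangle)^{\rm T}Yw$. Then

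$$
{\rm Var}\,T\le K\big\langle|Y^{\rm T}(b'-\langle b'\rangle)+X^{\rm T}{\rm diag}(b'')Yw|^2\big\rangle\le C\|Y\|_F^2. \tag{13}
$$

Suppose the energy is perturbed at rate $f(w)$. The field $h$ adjusts so that the mean stays zero. The log density therefore changes at rate $-f^\perp$, where $f^\perp$ is $f$ minus its $L^2(P_X)$ projection on the affine functions. In particular ${\rm Var}f^\perp\le{\rm Var}f$.

Move along the segment from $v$ to $\tilde v$, so that $f=\sum_j(\tilde v_j-v_j)(x_j)$. The derivative of $\Omega$ is $-\langle f\rangle$, which gives (12). The Poincaré inequality gives ${\rm Var}f\le CN\varrho^2$.

The derivative of $\Omega$ with respect to $X$ in the direction $Y$ is $-\langle b'^{\rm T}Yw\rangle$. Along the segment it changes at rate

$$
-\langle(\tilde b'-b')^{\rm T}Yw\rangle+{\rm Cov}(T,f^\perp).
$$

Here we could subtract $\langle b'\rangle^{\rm T}Yw$ inside the covariance because $f^\perp$ is orthogonal to linear functions. By the Cauchy–Schwarz inequality and (13), both terms are at most $C\sqrt N\varrho\|Y\|_F$ in absolute value. This proves the second claim.

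Finally, moving $X$ in the direction $Y$ changes the log density at rate $-T^\perp$. Both $|w|$ and $|Xw|$ have variance at most $C$, and $\langle|Yw|\rangle\le C\|Y\|_F$. The third claim follows from (13). ∎

Reflecting one coordinate preserves $\mathcal V$ and $\Omega_{\rm TAP}$. In bounding $\sup_v|\Omega-\Omega_{\rm TAP}|$ we may therefore take $(U,V)$ uniform on $SO(p)\times SO(N)$. We use two further facts.

* An $L$-Lipschitz function on this group deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2/L^2}$ [21, Theorem 5.17].
* Suppose a process satisfies $\Pr(|\xi_v-\xi_{\tilde v}|>t)\le2e^{-ct^2/\varrho(v,\tilde v)^2}$, and let $\mathcal C(\epsilon)$ be the covering numbers of its index set. With probability at least $1-2e^{-u^2}$, its oscillation is at most $C\big(\int_0^\infty\sqrt{\ln\mathcal C(\epsilon)}\,d\epsilon+u\,{\rm diam}\big)$ [22, Theorem 8.1.6].

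By Lemma 2 and the first fact, $\xi_v=\Omega(v;X)-\overline\Omega(v)$ satisfies the hypothesis of the second. It vanishes for $a_i=x^2/2$, $b_\mu=0$.

To estimate $\mathcal C$, substitute $x=\tan\theta$. The function $v_j'(x)/(1+x^2)$ becomes a $3K$-Lipschitz function on $(-\pi/2,\pi/2)$ that vanishes at zero. Such functions have a uniform $\epsilon$-net of size $e^{C/\epsilon}$. Hence $\ln\mathcal C(\epsilon)\le CN/\epsilon$, and the diameter of $\mathcal V$ is at most $C$. For $\Xi=\sup_{v\in\mathcal V}|\xi_v|$ we obtain

$$
\Pr\big(\Xi>C(\sqrt N+u)\big)\le2e^{-u^2},\qquad \ln\overline{e^{\Xi}}\le C\sqrt N. \tag{14}
$$

### 3.3. The Haar average and the upper bound

We next evaluate $\overline\Omega$. Concavity and (14) show that an annealed average with suitable linear fields, as in Morita's constrained annealing [23], is accurate to order $\sqrt N$.

**Lemma 3.** *For every $v\in\mathcal V$, $\ |\overline\Omega(v)-\Omega_{\rm TAP}(v)|\le C\sqrt N$.*

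*Proof.* Let $(r,\gamma)$ solve (5), with variances $\sigma=(\sigma_w,\sigma_u)$. We write $S$ for differential entropy and $\mathcal N_\sigma$ for the law $N(0,\sigma_wI_N)\otimes N(0,\sigma_uI_p)$.

Let $Q_{\gamma,X}=N(0,(\gamma_w+\gamma_uX^{\rm T}X)^{-1})$. Let $Q_\gamma$ be the law of $(w,Xw)$ when $X$ has Haar bases and $w\sim Q_{\gamma,X}$. Both $Q_\gamma$ and $\mathcal N_\sigma$ are invariant under separate rotations of their two components.

For such an invariant law $Q$, let $\mathcal R_Q$ be the random map that keeps the directions of $w$ and $\Delta$ and replaces their lengths by an independent pair of lengths drawn from $Q$. It sends each of these invariant laws to $Q$. If corresponding old and new lengths have equal second moments and variances at most $C$, its mean square displacement is at most $C$.

*Step 1: reduction to an annealed average.* Define $\phi_X$ by (8) with $(A,B)=v$. Freezing $h$ at its minimizer shows that $-(\langle a'\rangle,\langle b'\rangle)$ is a supergradient of $\phi_X$ at the origin. Put $g_w=\overline{\langle a'\rangle}$ and $g_u=\overline{\langle b'\rangle}$. Both vectors have norm at most $C\sqrt N$, and

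$$
\overline{\phi_X(m,\omega)}+g_w\cdot m+g_u\cdot\omega\le\overline\Omega(v)\qquad\text{for all }m,\omega .
$$

By (8), $\phi_X(m,\omega)\le\overline{\phi_X(m,\omega)}+\Xi$ for all $(m,\omega)$ simultaneously. We may therefore substitute $\omega=Xm$. Define

$$
Z_g=\int e^{g_w\cdot w+g_u\cdot Xw-a(w)-b(Xw)}dw .
$$

Equation (9) gives

$$
\ln Z_g=\max_m\{g_w\cdot m+g_u\cdot Xm+\phi_X(m,Xm)\}\le\overline\Omega(v)+\Xi .
$$

By (14),

$$
\ln\overline{Z_g}\le\overline\Omega(v)+C\sqrt N. \tag{15}
$$

*Step 2: the lower estimate.* We have $\overline{Z_g}=Z_0(\gamma)E_{Q_\gamma}e^{\Theta}$, where

$$
\Theta(w,\Delta)=g_w\cdot w+g_u\cdot\Delta-a(w)-b(\Delta)+\tfrac12\gamma_w|w|^2+\tfrac12\gamma_u|\Delta|^2 .
$$

Let $\nu$ be the product of the centred one-site laws at $(r_w,r_u)$, and let $\nu'$ be its image under $\mathcal R_{Q_\gamma}$. By (5), the lengths have the same second moments under $\nu$ and $Q_\gamma$. Their variances are at most $C$ by the Poincaré inequality, using $r_u\ge K^{-3}$ and the fact that their law under $Q_{\gamma,X}$ does not depend on $U,V$.

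Since $|\nabla\Theta(x)|\le C(\sqrt N+|x|)$, it follows that $E_{\nu'}\Theta\ge E_\nu\Theta-C\sqrt N$. The data processing inequality gives

$$
{\rm KL}(\nu'\|Q_\gamma)\le{\rm KL}(\nu\|\mathcal N_\sigma)=S(\mathcal N_\sigma)-S(\nu).
$$

Using $\nu'$ in the Gibbs variational principle, we get

$$
\ln\overline{Z_g}\ge\ln Z_0(\gamma)+E_\nu\Theta+S(\nu)-S(\mathcal N_\sigma)-C\sqrt N=\Omega_{\rm TAP}(v)-C\sqrt N .
$$

The equality uses the centring of $\nu$ and $(r_w+\gamma_w)\sigma_w=(r_u+\gamma_u)\sigma_u=1$. Together with (15), this proves one half of the lemma.

*Step 3: the upper estimate.* Let $P$ be the law of $(w,Xw)$ when $X$ has Haar bases and $w\sim P_X$. It is centred. Put $\tau_w=E_P|w|^2/N$ and $\tau_u=E_P|\Delta|^2/p$, which lie in $(0,C]$.

The lengths have variance at most $C$ under $P$. Conditionally on $X$ this is the Poincaré inequality, and the conditional means concentrate by Lemma 2.

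Rescale the parameters by

$$
(\tilde r_w,\tilde\gamma_w)=\frac{\sigma_w}{\tau_w}(r_w,\gamma_w),\qquad(\tilde r_u,\tilde\gamma_u)=\frac{\sigma_u}{\tau_u}(r_u,\gamma_u).
$$

From $\Omega=S(P_X)-\langle a+b\rangle$ we obtain

$$
\overline\Omega=\ln Z_0(\tilde\gamma)+\tfrac12(N\tilde\gamma_w\tau_w+p\tilde\gamma_u\tau_u)-\overline{{\rm KL}(P_X\|Q_{\tilde\gamma,X})}-E_P(a+b).
$$

Let $P'$ be the image of $P$ under $\mathcal R_{\mathcal N_\tau}$. Applying data processing twice,

$$
\overline{{\rm KL}(P_X\|Q_{\tilde\gamma,X})}\ge{\rm KL}(P\|Q_{\tilde\gamma})\ge{\rm KL}(P'\|\mathcal N_\tau)=S(\mathcal N_\tau)-S(P').
$$

The mean of $P'$ has norm at most $C$. Centring $P'$ preserves its entropy and does not increase its second moments. The centred law is still within mean square distance $C$ of $P$, so the two expectations of $a+b$ differ by at most $C\sqrt N$. The Gibbs variational principle for the centred law gives

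$$
S(P')-E_P(a+b)\le\sum_i\psi(a_i,\tilde r_w)+\sum_\mu\psi(b_\mu,\tilde r_u)+\tfrac12(N\tilde r_w\tau_w+p\tilde r_u\tau_u)+C\sqrt N .
$$

Combining the last three displays yields $\overline\Omega\le\mathcal T_v(\tilde r,\tilde\gamma)+C\sqrt N$.

Finally, multiply $(r_w,\gamma_w)$ by $e^s$ and $(r_u,\gamma_u)$ by $e^{t}$ in (6). The result is concave in $(s,t)$: the $\psi$ terms are concave by Lemma 1, $\ln Z_0$ is concave, and the last two terms are affine. It is stationary at $s=t=0$. Hence $\mathcal T_v(\tilde r,\tilde\gamma)\le\Omega_{\rm TAP}(v)$. ∎

**Theorem 1.** *Assume (2). For every admissible model, equations (4) and (5) have exactly one solution in the stated range of parameters. If $X$ has Haar bases, then with probability at least $1-e^{-N}$,*

$$
|\ln Z-\ln Z_{\rm TAP}|\le C\sqrt N,\qquad |\hat w-m_w|^2\le C\sqrt N \tag{16}
$$

*hold for all admissible models simultaneously.*

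*Proof.* Repeat every site and every singular value $n$ times. Equations (5) are unchanged, and $\Omega_{\rm TAP}$ is multiplied by $n$. By Lemma 3, $\Omega_{\rm TAP}(v)$ is the limit of $\overline\Omega/n$ for the enlarged system. Thus $\Omega_{\rm TAP}$ also satisfies (12), and $\Gamma_{\rm TAP}(m)+|m|^2/(2K)$ is concave.

It follows that $\Gamma_{\rm TAP}$ has exactly one critical point, which is its maximum. Lemma 1 gives the first claim, together with $\ln Z_{\rm TAP}=\max\Gamma_{\rm TAP}$.

By (14) and Lemma 3, $\sup_v|\Omega-\Omega_{\rm TAP}|\le C\sqrt N$ with the stated probability. On that event, (9) and (10) give $\sup_m|\Gamma-\Gamma_{\rm TAP}|\le C\sqrt N$ for every admissible model. This proves the first inequality in (16). The second follows from

$$
|\hat w-m_w|^2/(2K)\le\Gamma(\hat w)-\Gamma(m_w)\le2\sup_m|\Gamma-\Gamma_{\rm TAP}|.\qquad∎
$$

### 3.4. A lower bound for every pattern matrix

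Let $v_\beta$ be the Gaussian family $v_j(x)=\beta_jx^2/2$. For this model $v^{m,Xm}=v_\beta$ for all $m$, so the error is

$$
\ln Z-\ln Z_{\rm TAP}=\varepsilon(\beta):=\Omega(v_\beta;X)-\Omega_{\rm TAP}(v_\beta).
$$

The TAP term is unchanged when the curvatures are permuted among the weights or among the patterns. We show that the exact term must change.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{N+p}$ on the subspace $\{(w,Xw)\}$. Then $\Omega(v_{1+z};X)=\Omega(v_1;X)-f(z)/2$, where

$$
f(z)={\rm tr}\ln(I+{\rm diag}(z)\Pi)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,{\rm tr}({\rm diag}(z)\Pi)^k. \tag{17}
$$

This function is holomorphic and bounded by $CN$ on the complex polydisc $|z_j|\le3/4$. Let $f^{\rm sym}$ be its average over the permutations just described, and put $f^\circ=f-f^{\rm sym}$. For distinct sites, let $f^\circ_{j_1\dots j_k}$ be the coefficient of $z_{j_1}\cdots z_{j_k}$ in $f^\circ$.

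A *box* is a product $J_1\times\dots\times J_k$ of $k\le4$ disjoint sets, each containing at least $N/(6K)$ sites, all of one kind.

**Lemma 4.** *Let $J$ be the set of all sites or the set of pattern sites. Let $\mathcal E$ be the supremum of $|\varepsilon(1+z)|$ over real $z$ supported in $J$ with $|z_j|\le1/2$. Suppose that the average of $N^{k/2}|f^\circ_{j_1\dots j_k}|$ over some box in $J$ is at least a positive constant depending only on $K$. Then for $N\ge C$,*

$$
\mathcal E\ge c\sqrt N/(\ln N)^4 .
$$

*For Haar bases there is an event of probability at least $1-e^{-N}$ on which the same hypothesis implies $\mathcal E\ge c\sqrt N$.*

*Proof.* Permutation invariance of $\Omega_{\rm TAP}$ gives $|f^\circ|\le4\mathcal E$ on the real cube in question. Let $M$ be the maximum of $|f^\circ|$ on the polydisc. By Cauchy's estimate, truncating $f^\circ$ at total degree $n\ge4$ changes it by at most $2M(2/3)^n$ on the cube.

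Take sign vectors $s_l$ supported on $J_l$, and put $z=\sum_lt_ls_l$. Bernstein's inequality states that $|q'(0)|\le2n\max_{|t|\le1/2}|q(t)|$ for a polynomial $q$ of degree at most $n$. Applying it in each variable $t_l$ gives

$$
\Big|\sum_{\rm box}f^\circ_{j_1\dots j_k}s_{1j_1}\cdots s_{kj_k}\Big|\le(2n)^4\big(4\mathcal E+2M(2/3)^n\big).
$$

We bound the left side from below by the mixed-norm argument of Littlewood and of Bohnenblust and Hille [24]. Choose $s_2,\dots,s_k$ at random, and then choose $s_1$ optimally. Repeated use of Khintchine's inequality shows that some choice gives at least

$$
c\sum_{j_1}\Big(\sum_{j_2,\dots,j_k}|f^\circ_{j_1\dots j_k}|^2\Big)^{1/2}
\ge cN^{(k+1)/2}\,\underset{\rm box}{\rm average}\,|f^\circ_{j_1\dots j_k}|\ge c\sqrt N .
$$

Hence

$$
c\sqrt N\le n^4\big(\mathcal E+M(2/3)^n\big). \tag{18}
$$

Since $M\le CN$, the choice $n=\lceil3\ln N\rceil$ proves the first claim.

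For Haar bases we improve the bound on $M$. The derivative of $f$ with respect to $\Pi$ is given by the matrix $(I+{\rm diag}(z)\Pi)^{-1}{\rm diag}(z)$. For $\|\Pi\|\le1$, replacing $z$ by $\tilde z$ in the polydisc changes this matrix by at most $C\|z-\tilde z\|_\infty$ in operator norm. So $f(z)-f(\tilde z)$ is $C\sqrt N\|z-\tilde z\|_\infty$-Lipschitz in $(U,V)$.

The polydisc has $\ln\mathcal C(\epsilon)\le CN\ln(C/\epsilon)$, and $f(0)=0$. Sign changes of rows and columns of $X$ leave $f$ unchanged, so all components of $O(p)\times O(N)$ give the same process. The chaining bound of section 3.2, applied to real and imaginary parts, gives $\sup|f-\overline f|\le C\sqrt N$ with probability at least $1-e^{-N}$.

The function $\overline f$ is permutation invariant, so $M\le C\sqrt N$ on this event. Taking a large constant $n$ in (18) proves the second claim. ∎

To apply the lemma, put $G_{jl}=\sqrt N\,\Pi_{jl}$. For sites labelled $1,2,3,4$, expansion (17) gives

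$$
\begin{aligned}
f^\circ_1&=\Pi_{11}-\text{mean},\\
Nf^\circ_{12}&=-(G_{12}^2-\text{mean}),\\
N^{3/2}f^\circ_{123}&=2G_{12}G_{23}G_{31}+O(N^{-1/2}),\\
N^{2}f^\circ_{1234}&=-2(x_1x_2+x_2x_3+x_3x_1)+O(N^{-1}).
\end{aligned} \tag{19}
$$

Here $x_1=G_{12}G_{34}$, $x_2=G_{13}G_{24}$ and $x_3=G_{14}G_{23}$, and each mean runs over sites of the same kinds. The error terms come from $f^{\rm sym}$. Its coefficients are constant on a box, and their sum over the box is $O(N)$ by Cauchy's estimate.

**Theorem 2.** *Assume (2), ${\rm tr}\,X^{\rm T}X\ge N/K$ and $N\ge C$. For every such $X$ there is an admissible model, with Gaussian potentials of site-dependent curvature, such that*

$$
|\ln Z-\ln Z_{\rm TAP}|\ge c\sqrt N/(\ln N)^4 .
$$

*For Haar bases, with probability at least $1-e^{-N}$, there is such a model with error at least $c\sqrt N$.*

*Proof.* The mean of $G_{i\mu}^2$ over weight–pattern pairs is

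$$
\kappa=\frac1p\sum_k\frac{\lambda_k}{(1+\lambda_k)^2}\ge c .
$$

Split the weights into halves $J_1,J_2$ and the patterns into halves $J_3,J_4$. Every quadruple in their product falls into one of three cases.

1. One of $G_{13}^2,G_{14}^2,G_{23}^2,G_{24}^2$ differs from $\kappa$ by at least $\kappa/2$.
2. Case 1 fails, and $\max(|G_{12}|,|G_{34}|)\ge\sqrt\kappa/5$. Then $|G_{12}G_{23}G_{31}|$ or $|G_{13}G_{34}G_{41}|$ is at least $\kappa^{3/2}/10$.
3. Both fail. Then $|x_1|\le\kappa/25$ and $\kappa/2\le|x_2|,|x_3|\le3\kappa/2$. Hence $|x_1x_2+x_2x_3+x_3x_1|\ge\kappa^2/4-3\kappa^2/25>\kappa^2/8$.

By (19), for each quadruple at least one of seven normalized coefficients has absolute value at least $c$. These belong to four pairs, two triples and the quadruple itself. One of the seven corresponding boxes therefore satisfies the hypothesis of Lemma 4. ∎

The proof uses only the permutation invariance of $\Omega_{\rm TAP}$. The bound thus survives any replacement of $F$ by another spectral function, and any further correction that is symmetric in the site potentials. It does not apply to the component-wise scheme of [4], which is exact for Gaussian potentials.

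## 4. Examples

### 4.1. Perceptrons with independent Gaussian patterns

Let the entries of $X$ be independent $N(0,1/N)$ variables. Given its singular values, $X$ has Haar bases. Moreover $\|X\|\le1+\sqrt{p/N}+\sqrt2$ with probability at least $1-e^{-N}$.

A Gaussian prior with a logistic or probit channel is admissible. With probability at least $1-2e^{-N}$, the bounds (16) therefore hold for all $2^p$ labellings, with the empirical spectrum used in (5). The labels may come from a teacher of any architecture, or from an adversary who has seen $X$.

### 4.2. A linear vector channel with non-Gaussian noise

Theorem 2 varies the potentials. In applications the prior and channel are fixed and only the outputs vary. The outputs can nevertheless select the curvature that each site sees, as the next lemma shows.

**Lemma 5.** *Let $w^*$ minimize $\mathcal H$, put $x^*=(w^*,Xw^*)$, and let $v_\beta$ be admissible. Let $0<\eta\le c$. Suppose that at all but $\eta N$ sites $j$, the second derivative of the potential is within $\eta$ of $\beta_j$ on $[x^*_j-2/\eta,\,x^*_j+2/\eta]$. Then*

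$$
|\ln Z-\ln Z_{\rm TAP}-\varepsilon(\beta)|\le C\eta N .
$$

*Proof.* Fix $m$. At a non-exceptional site where $(m,Xm)_j$ is within $1/\eta$ of $x_j^*$, we have $\varrho_j(v^{m,Xm},v_\beta)\le K\eta$. There are at most $\eta N+C\eta^2|m-w^*|^2$ other sites, and $\varrho_j\le K$ at each of them. By (12),

$$
|\Omega(v^{m,Xm};X)-\Omega(v_\beta;X)|\le C\eta N+C\eta^2|m-w^*|^2 .
$$

Also $\mathcal H(m)\ge\mathcal H(w^*)+|m-w^*|^2/(2K)$. For small $\eta$, equation (9) gives

$$
\ln Z=-\mathcal H(w^*)+\Omega(v_\beta;X)+O(\eta N).
$$

Since $\Omega_{\rm TAP}$ also satisfies (12), the same argument applies to $\ln Z_{\rm TAP}$. Subtracting the two estimates proves the lemma. ∎

Now take the standard Gaussian prior and the symmetric log-concave noise

$$
P(y|\Delta)\propto e^{-\ell(\Delta-y)},\qquad \ell(0)=\ell'(0)=0,\qquad \ell''(\zeta)=1+\tfrac12\sin\ln(1+\zeta^2). \tag{20}
$$

**Theorem 3.** *Assume (2) and $N\ge C$, and suppose that the $p$ eigenvalues of $XX^{\rm T}$ have variance at least $1/K$. For the standard Gaussian prior and channel (20), every such $X$ satisfies*

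$$
\sup_{y\in\mathbb R^p}|\ln Z-\ln Z_{\rm TAP}|\ge c\sqrt N/(\ln N)^4 .
$$

*For Haar bases, with probability at least $1-2e^{-N}$, this supremum lies between $c\sqrt N$ and $C\sqrt N$.*

*Proof.* Let $\beta_i=1$ at the weights, and choose any $\beta_\mu\in[1/2,3/2]$ at the patterns. There are arbitrarily large $\zeta_\mu$ with $\ell''(\zeta_\mu)=\beta_\mu$. Put

$$
w^*=-X^{\rm T}\ell'(\zeta),\qquad y=Xw^*-\zeta .
$$

Then $\nabla\mathcal H(w^*)=0$. Since $|\ell'''(\zeta)|\le1/|\zeta|$, Lemma 5 applies with arbitrarily small $\eta$. The supremum over $y$ is therefore at least the quantity $\mathcal E$ of Lemma 4, with $J$ the set of patterns.

The pattern block of $\Pi$ is $XX^{\rm T}(I+XX^{\rm T})^{-1}$, and its eigenvalues have variance at least $c$. Thus

$$
\sum_\mu(\Pi_{\mu\mu}-\text{mean})^2+\sum_{\mu\ne\mu'}\Pi_{\mu\mu'}^2\ge cp .
$$

If the first sum is at least half the total, Lemma 4 applies with $k=1$.

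Otherwise the mean $\kappa$ of $G_{\mu\mu'}^2$ over distinct patterns is at least $c$. Split the patterns into thirds. For each triple, either one of $G_{12}^2,G_{23}^2,G_{31}^2$ differs from $\kappa$ by at least $\kappa/2$, or $|G_{12}G_{23}G_{31}|\ge(\kappa/2)^{3/2}$. By (19), Lemma 4 applies to one of four boxes.

The upper bound is Theorem 1. ∎

Some condition on the spectrum is needed. If $XX^{\rm T}$ is a multiple of the identity and the prior is standard Gaussian, the $\Delta_\mu$ are independent and (6) is exact.

### 4.3. A perceptron with Hadamard patterns

Let $N=2^{2l}$ with $l\ge1$, and index the weights by $x\in\{0,1\}^{2l}$. Let $H_{\mu x}=N^{-1/2}(-1)^{\mu\cdot x}$ be the Walsh–Hadamard matrix. Let $\Sigma$ be diagonal with entries $(-1)^{x_1x_2+x_3x_4+\cdots}$, the standard bent function [25]. Put

$$
X=\begin{pmatrix}H\\ H\Sigma\end{pmatrix}. \tag{21}
$$

All entries are $\pm N^{-1/2}$, and $X^{\rm T}X=2I$. Distinct rows have inner product $0$ or $\pm N^{-1/2}$. Take the standard Gaussian prior and the probit channel $P(y|\Delta)=\Phi(y(\Delta-\theta))$, where $y=\pm1$ and $\Phi$ is the normal distribution function. Conditions (2) and (3) hold with $K=2$.

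**Theorem 4.** *There is an absolute constant $\theta_0$ such that, for every $\theta\ge\theta_0$ and every $N=2^{2l}$, some labelling of the patterns (21) has*

$$
|\ln Z-\ln Z_{\rm TAP}|\ge N/1000 .
$$

*Proof.* For $k=1,2$, use the labels $(-1)^{\mu_1}$ on the first block and $(-1)^{\mu_k}$ on the second. Put $\beta_i=1$ and $\beta_\mu=(1+y_\mu)/2$. Both labellings have $N$ positive labels, so they have the same $\Omega_{\rm TAP}(v_\beta)$.

Let $\mathsf T_k$ be the permutation matrix that flips bit $k$. Since $H\,{\rm diag}((-1)^{\mu_k})H=\mathsf T_k$,

$$
I+X^{\rm T}{\rm diag}(\beta_\mu)X=2I+\tfrac12(\mathsf T_1+\Sigma\mathsf T_k\Sigma).
$$

For $k=1$, the matrix in brackets is $\mathsf T_1\,{\rm diag}(1+(-1)^{x_2})$. The eigenvalues of the whole expression are $3,1,2,2$, each repeated $N/4$ times, so its determinant is $12^{N/4}$.

For $k=2$, the two terms in brackets anticommute. The eigenvalues are $2\pm1/\sqrt2$ in equal numbers, so the determinant is $(49/4)^{N/4}$. One of the two labellings therefore has

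$$
|\varepsilon(\beta)|\ge\frac N{16}\ln\frac{49}{48}>0.00128\,N .
$$

It remains to check the hypothesis of Lemma 5. Let

$$
w^0=\theta\,\big(I+X^{\rm T}{\rm diag}(\beta_\mu)X\big)^{-1}X^{\rm T}(\beta_\mu)_\mu .
$$

Let $\delta_0,\delta_1,\delta_2$ be the unit vectors at the zero string and at the strings with only bit 1 or only bit 2 set. Direct multiplication gives

$$
w^0=\frac{\theta\sqrt N}3(\delta_0+\delta_1)\quad(k=1),\qquad
w^0=\frac{\theta\sqrt N}7(3\delta_0+\delta_1+\delta_2)\quad(k=2).
$$

In both cases every component of $Xw^0$ is at most $5\theta/7$.

The derivative of $-\ln\Phi(\zeta)$ differs from $\min(\zeta,0)$ by a bounded amount. Hence $|\nabla\mathcal H(w^0)|\le C\sqrt N$, and strong convexity gives $|w^*-w^0|\le C\sqrt N$. So $(Xw^*)_\mu\le6\theta/7$ for all but $CN/\theta^2$ patterns.

The second derivative of $-\ln\Phi$ tends to $1$ at $-\infty$ and to $0$ at $+\infty$. For any fixed $\eta$, Lemma 5 therefore applies once $\theta$ is large, uniformly in $N$. Choosing $\eta$ small completes the proof. ∎

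## 5. Summary

For admissible log-concave models and Haar bases, Kabashima's TAP free energy needs no assumption on the origin of the outputs. Its worst-case error is of order $\sqrt N$ for non-degenerate spectra. Neither another choice of bases nor another Onsager term symmetric in the sites can reduce this by more than a factor of order $(\ln N)^4$. Small entries and small correlations between patterns do not suffice in place of Haar bases, as the Hadamard example shows.

Three limitations remain. We have not removed the logarithm from the lower bound for general matrices. The outputs that produce the lower bounds are atypical under the model, so those bounds do not restrict the accuracy for typical data. Ising weights and noiseless sign outputs violate (3) and are not covered.
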